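# Two Rates for Gradient Descent and a Continuum for Boosting: Exact Line Search on Decomposable Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

When some but not all training examples can be separated, steepest descent on the logistic or exponential loss is known to have suboptimality $\mathcal O(1/t)$. This manuscript studies, dataset by dataset, how far that bound can be improved under exact line search. On every such dataset, an infinite run of gradient descent either converges at least linearly or has suboptimality asymptotic to $\kappa/t$ with $\kappa>0$. The second case occurs on a nonempty open set of initial points, and the supremum of $\kappa$ is determined exactly. A similar dichotomy holds for degenerate $l^p$ regression with $p>2$. Boosting with binary weak learners has rate $\Theta(1/t)$ on every such dataset, but with real-valued weak learners and the exponential loss, every rate $\Theta(t^{-\omega})$ with $\omega>1$ occurs.

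## 1 Introduction

Given a data matrix $A\in\mathbb R^{m\times n}$ with rows $a_i$ and a convex penalty $f$, unregularized linear prediction minimizes

$$F(\lambda):=f(A\lambda),\qquad \lambda\in\mathbb R^n. \tag{1.1}$$

Write $\epsilon_t$ for the suboptimality after $t$ steps. Telgarsky [1] gave conditions under which steepest descent with line search, in any norm, converges linearly or has $\epsilon_t=\mathcal O(1/t)$. The slower guarantee applies to objectives that decompose into a piece with a minimizer and a piece without one. The main example is classification with the logistic or exponential loss on a *mixed* dataset, where some examples can be given arbitrarily large margins and the rest cannot.

Three questions remain. Is the slower rate real on each mixed dataset? What is its constant? Can anything occur between the two rates?

The closest known lower bounds are those of Telgarsky [2] and of Mukherjee, Rudin, and Schapire [3]. Both prove $\epsilon_t=\Omega(1/t)$ for coordinate descent on one matrix, due to Schapire [4]. The bounds of [3] for wider families of matrices grow only like $\ln(1/\epsilon)$ iterations once the matrix is fixed. Ji and Telgarsky [5] analyze gradient descent on general data, but with bounded step sizes. An exact line search can take unboundedly long steps, and long steps can give nearly linear convergence on degenerate problems [6]. A lower bound must therefore show that the line search stops taking them.

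For exact line search, this manuscript proves the following.

- Gradient descent has no intermediate rates on a mixed dataset: each infinite run converges at least linearly, or $t\epsilon_t\to\kappa>0$. The supremum of $\kappa$ is $\Lambda/(2\mu^2)$, where $\Lambda$ is the largest limiting curvature and $\mu$ is the margin of the separable examples (Theorem 2.2, Example 3.1).
- If the separable examples raise the rank of $A$ by only one, then almost every initial point gives the slow rate (Theorem 2.3).
- Boosting with binary weak learners has $\epsilon_t=\Theta(1/t)$ on every mixed dataset. With real-valued weak learners and the exponential loss, four columns and five distinct rows suffice to realize any exponent larger than one (Theorem 2.4).

Theorem 2.2 also covers degenerate $l^p$ regression. There it shows that the linear rate asserted in [1, Corollary 2.5] needs more than strict convexity (Example 3.4).

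**Remark 1.2.** On positive definite quadratics, Akaike [7] and Forsythe [8] showed that exact line search settles into a zigzag, by finding a quantity that is monotone along the iterates. Velikanov and Yarotsky [9] use this periodicity to obtain polynomial rates for infinite-dimensional quadratics. The strategy of finding a nearly monotone quantity is taken from this line of work, and Step 1 in the proof of Theorem 2.3 perturbs Akaike's inequality. The new difficulty is that along a slow logistic run, the Hessian is only within $\mathcal O(1/t)$ of its limit, so the errors of a direct perturbation argument are not summable. $\lozenge$

## 2 Convergence Analysis

### 2.1 Background

Let $F$ be convex and bounded below, and let $\|\cdot\|$ be the Euclidean norm. Set $\epsilon(\lambda):=F(\lambda)-\inf F$, $\epsilon_t:=\epsilon(\lambda_t)$, and $g_t:=\nabla F(\lambda_t)$. Each iteration has two parts.

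1. Select a direction. *Gradient descent* uses $-g_t$. *Coordinate descent*, or boosting, uses the coordinate $j$ maximizing $|(g_t)_j|$, with ties going to the smallest index.
2. Let $\lambda_{t+1}$ minimize $F$ along that direction from $\lambda_t$.

The method halts if it reaches a minimizer or if a line search has no minimizer. A *run* is an infinite sequence of iterates, so $\epsilon_t>0$ throughout a run.

The *classification objectives* are $F(\lambda)=\sum_i\ell(\langle a_i,\lambda\rangle)$ with $\ell(x)=\exp(x)$ or $\ell(x)=\ln(1+\exp(x))$. The following partition of the rows comes from [2, 3].

**Definition 2.1.** Row $i$ is *easy* if some $w$ satisfies $Aw\le0$ and $\langle a_i,w\rangle<0$, and *hard* otherwise. The matrix $A$ is *mixed* if it has an easy row and a nonzero hard row. $\lozenge$

### 2.2 Main Results

The dichotomy rests on three properties, in the spirit of the decomposable objectives of [1, Example 3.4].

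**(D1)** There is a subspace $V\neq\{0\}$, with orthogonal projection $P$ and $P_\perp:=I-P$, such that after a translation
$$\epsilon(\lambda)=q(P\lambda)+E(\lambda).$$
The functions $q:V\to\mathbb R$ and $E:\mathbb R^n\to\mathbb R$ are nonnegative, convex, and $C^2$. Moreover $q(0)=0$, $q$ is $C^3$ near $0$, and $H:=\nabla^2q(0)$ is positive definite on $V$. The Hessian of $F$ is bounded on each sublevel set of $F$.

Let $\Lambda$ be the largest eigenvalue of $H$. The next property says that $E$ flattens in a scale-invariant way.

**(D2)** There are $k\in(1,2]$, $\nu\in(0,1]$, and $C$ such that, for all small $e>0$ and all $\lambda,\lambda'\in\{E\le e\}$,
$$\|\nabla E(\lambda)\|\le Ce^{k/2},\qquad \|\nabla^2E(\lambda)\|\le Ce^{k-1},$$
$$\|\nabla^2E(\lambda)-\nabla^2E(\lambda')\|\le Ce^{k-1}\left(\frac{\|\lambda-\lambda'\|}{e^{1-k/2}}\right)^{\nu},$$
$$e\,\nabla^2E(\lambda)\succeq(k/2-Ce)\,\nabla E(\lambda)\nabla E(\lambda)^\top.$$

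The last property is a margin condition.

**(D3)** $E$ takes arbitrarily small positive values on $V^\perp$, and
$$\mu:=\liminf_{w\in V^\perp,\ E(w)\downarrow0}\ \frac{\|P_\perp\nabla E(w)\|}{E(w)^{k/2}}>0.$$

**Theorem 2.2.** *Suppose (D1)–(D3) hold, and set*
$$\kappa_*:=\frac{\Lambda}{2(k-1)\mu^2}.$$
*There is $\eta>0$, depending only on $F$, such that every run of gradient descent has $\epsilon_t\to0$ and is of exactly one of the following types.*

- *Fast: $\epsilon_{t+1}\le(1-\eta)\epsilon_t$ for every $t$ with $\epsilon_t\le\eta$.*
- *Slow: $t\,\epsilon_t^{k-1}$ converges to some $\kappa\in(0,\kappa_*]$.*

*For each $\kappa'<\kappa_*$, a nonempty open set of initial points generates slow runs with $\kappa>\kappa'$.*

Thus, once the suboptimality is small, a single step with little relative progress makes the whole run slow.

A classification objective with a mixed matrix satisfies (D1)–(D3) with $k=2$, where $V$ is the span of the hard rows (Example 3.1). In this case fast runs are very constrained.

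**Theorem 2.3.** *Let $F$ be a classification objective with $A$ mixed. Every fast run of gradient descent satisfies $\|Pg_t\|=\mathcal O(\|g_t\|^2)$.*

*Suppose also that $\langle P_\perp a_i,P_\perp a_j\rangle>0$ for all easy $i,j$, as happens when $\operatorname{rank}A=\dim V+1$. Then there are no fast runs. Every $\lambda_0$ with $Pg_0\ne0$, and hence almost every $\lambda_0$, generates a slow run.*

Coordinate descent behaves differently.

**Theorem 2.4.**

1. *Let $F$ be a classification objective with $A$ mixed. Suppose no column of $A$ vanishes on all hard rows, as happens when $A\in\{-1,+1\}^{m\times n}$. Then coordinate descent has $\epsilon_t=\Theta(1/t)$ from every initial point.*
2. *For every real $\omega>1$, there is a mixed $A\in[-1,1]^{m\times4}$ with five distinct rows on which coordinate descent for the exponential loss, started at $0$, has $\epsilon_t=\Theta(t^{-\omega})$.*

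## 3 Examples

**Example 3.1** (Classification)**.** Let $A$ be mixed. Summing the witnesses in Definition 2.1 gives $\bar w\in V^\perp$ with $\langle a_i,\bar w\rangle<0$ for all easy $i$.

Every nonzero $v\in V$ has positive inner product with some hard row. Otherwise $v+c\bar w$, for large $c$, would show that a hard row is easy. The total loss of the hard rows therefore has a minimizer $\bar v$ on $V$, and its Hessian there is positive definite on $V$. Translate $\bar v$ to the origin, let $q$ be the excess loss of the hard rows, and let $E$ be the loss of the easy rows. Since $E\to0$ along $\bar w$, and $\ell''\le\ell$, (D1) holds.

Both losses satisfy $|\ell'''|\le\ell''\le\ell'\le\ell$. This gives the first three bounds of (D2) with $k=2$ and $\nu=1$. Also $\ell'(x)^2/\ell''(x)=\exp(x)=\ell(x)(1+\mathcal O(\ell(x)))$ as $x\to-\infty$, so Cauchy–Schwarz gives the fourth.

Let $\mu_0$ be the distance from $0$ to $\operatorname{conv}\{P_\perp a_i:i\text{ easy}\}$. This is the margin used in [5], and it is positive because of $\bar w$. The vector $P_\perp\nabla E$ is a positive combination of the $P_\perp a_i$ with total weight $E(1+\mathcal O(E))$. Hence $\mu\ge\mu_0$, which gives (D3), and wherever $E$ is small,
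$$\|P_\perp\nabla E\|=\Theta(E). \tag{3.2}$$

In fact $\mu=\mu_0$. On $V^\perp$, consider the convex function
$$J(w):=\ln\sum_{i\text{ easy}}\exp\langle a_i,\bar v+w\rangle\ \ge\ -\mu_0\|w\|-\mathcal O(1).$$
Its gradient never vanishes. Its minimizer $w_R$ over the ball of radius $R$ therefore lies on the boundary, with $\nabla J(w_R)$ a negative multiple of $w_R$. Convexity gives $J(0)\ge J(w_R)+R\|\nabla J(w_R)\|$, so $\|\nabla J(w_R)\|\le\mu_0+\mathcal O(1/R)$. Since $E(w_R)\to0$ and $P_\perp\nabla E/E=\nabla J+\mathcal O(E)$, it follows that $\mu\le\mu_0$.

Consequently, on every mixed dataset, gradient descent satisfies
$$\sup_{\text{runs}}\ \lim_{t\to\infty}t\,\epsilon_t=\frac{\Lambda}{2\mu_0^2}.$$
This is the sharp asymptotic replacement for the constant $6/(C_d\gamma^2)$ provided by [1, (4.4)]. The small eigenvalues of $H$ play no role in it. $\lozenge$

**Example 3.3** (Both types on one dataset)**.** Take the exponential loss and the rows $\pm(1,0,0)$, $(0,-2,1)$, $(0,1,-2)$. Here $\Lambda=2$ and $\mu^2=1/2$, so there are slow runs with $\kappa$ arbitrarily close to $2$. From $(0,\frac13\ln2,0)$, however, gradient descent alternates between the last two coordinates, and $\epsilon_{t+1}=2^{-1/3}\epsilon_t$.

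Some hypothesis is thus needed to exclude fast runs. Whether their initial points form a null set for every mixed matrix is not settled here. $\lozenge$

**Example 3.4** ($l^p$ regression)**.** Let $F(\lambda)=\sum_i|\langle a_i,\lambda\rangle-y_i|^p$ with $p>2$, and translate a minimizer to the origin. Let $V$ be spanned by the rows with nonzero residual there. Call the problem *degenerate* if $V\ne\{0\}$ and some row lies outside $V$, and suppose this is so.

Let $q$ be the excess loss of the rows with nonzero residual, and let $E(\lambda)=\sum|\langle a_i,\lambda\rangle|^p$ be the loss of the others. Since $\nabla E(0)=0$, the origin minimizes $q$, and (D1) follows. Property (D2) holds with $k=2-2/p$ and $\nu=\min\{1,p-2\}$. Its last line expresses the convexity of the seminorm $E^{1/p}$.

For (D3), note that this seminorm is not identically zero on $V^\perp$. Remove from $w\in V^\perp$ its component in the subspace $V^\perp\cap\{E=0\}$, which changes neither $E$ nor $\nabla E$. Then $\|w\|=\mathcal O(E(w)^{1/p})$, and Euler's identity $pE(w)=\langle P_\perp\nabla E(w),w\rangle$ gives $\mu>0$.

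Every run is therefore fast or has $\epsilon_t\sim(\kappa/t)^{p/(p-2)}$. For instance,
$$(\lambda_1-1)^4+(\lambda_1+1)^4+\lambda_2^4$$
has $\epsilon_t=\Theta(t^{-2})$ from an open set of initial points, although it meets the hypotheses of [1, Corollary 2.5]. The proof of that corollary passes from strict to strong convexity on a compact set, which needs a further assumption such as a positive definite Hessian. $\lozenge$

**Example 3.5** (Boosting at any polynomial rate)**.** Given $\omega>1$, set $b:=2-1/\omega\in(1,2)$ and let $N$ be a large integer. The matrix for Theorem 2.4(2) is the following one, divided by $3$.

| Row | Copies |
|---|---|
| $(1,-1,0,0)$ | $N^3$ |
| $(-1,1,0,0)$ | $N^3$ |
| $(3,0,-2,1)$ | $3N$ |
| $(-3,0,1,-2)$ | $2N$ |
| $(-1,0,-b/2,-b/2)$ | $1$ |

The first two rows are hard and the others are easy. Alternating between columns 3 and 4 would shrink the easy loss geometrically. After each step on column 3, however, the last row gives columns 1 and 2 a slight advantage over column 4. They take tiny steps until the advantage is gone, and $b$ controls how long this takes. $\lozenge$

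## 4 Proofs

Write $X\lesssim Y$ for $X=\mathcal O(Y)$, and $X\asymp Y$ for $X=\Theta(Y)$. Through the proof of Theorem 2.2, constants depend only on $F$, and estimates are uniform over points of small suboptimality. Extend $H$ by zero on $V^\perp$.

By (D1), $q$ is coercive on $V$, and near the origin $q(x)\asymp\|x\|^2$ and $\|\nabla q(x)\|\asymp\|x\|$. By (D2), if $E(\lambda)\le e$ and $\|y\|\lesssim\sqrt e$, then
$$E(\lambda+y)=E(\lambda)+o(e),\qquad \nabla E(\lambda+y)=\nabla E(\lambda)+o(e^{k/2}). \tag{4.1}$$
Indeed, while the segment stays in $\{E\le2e\}$, the two changes are $\mathcal O(e^{(k+1)/2})$ and $\mathcal O(e^{k-1/2})$. The first bound shows that the segment cannot leave this set.

**Lemma 4.2.** *If $e:=\epsilon(\lambda)>0$ is small, then $\|\nabla F(\lambda)\|\gtrsim\|P\lambda\|+e^{k/2}$. If also $E(\lambda)\ge e/2$, then $\|P_\perp\nabla F(\lambda)\|\ge(\mu-o(1))E(\lambda)^{k/2}$. Every run of either method has $\epsilon_t\to0$.*

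*Proof.* Since $P_\perp\nabla F=P_\perp\nabla E$, the second claim follows from (D3) and (4.1) with $y=-P\lambda$. If instead $E(\lambda)<e/2$, then $\|\nabla q(P\lambda)\|\gtrsim\sqrt e$, which dominates $\|\nabla E(\lambda)\|$. In both cases $\|\nabla F\|\gtrsim e^{k/2}\gtrsim\|\nabla E\|$. Hence also $\|P\lambda\|\lesssim\|\nabla q\|\lesssim\|\nabla F\|$.

Suppose a run has $\epsilon_t>e$ for all $t$, with $e>0$ small. Let $\lambda'$ be the projection of $\lambda_t$ onto $\{\epsilon\le e\}$. Then $\lambda_t-\lambda'$ is a positive multiple of $\nabla F(\lambda')$, so monotonicity of $\nabla F$ gives $\|g_t\|\ge\|\nabla F(\lambda')\|\gtrsim e^{k/2}$. The Hessian is bounded on the initial sublevel set, so every step decreases $F$ by a fixed amount. This is impossible. $\square$

On $\{\epsilon\le e\}$, the second derivative of $F$ in a unit direction $d$ is
$$(1+\mathcal O(\sqrt e))\langle Hd,d\rangle+\mathcal O(e^{k-1}), \tag{4.3}$$
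where the last term is nonnegative. Suppose a line search starts with slope $-\sigma$, and the second derivative lies in $[M_-,M_+]$ while the function decreases. Then the decrease is at least $\sigma^2/(2M_+)$. If $M_->0$, there is a unique minimizer, at a distance in $[\sigma/M_+,\sigma/M_-]$.

For gradient descent, let $\Delta_t$ be the supremum of the decrease along search line $t$, and define
$$d_t:=g_t/\|g_t\|,\qquad \theta_t:=\|Pd_t\|,\qquad x_t:=P\lambda_t,$$
$$h_t:=\lambda_{t+1}-\lambda_t,\qquad S_t:=\|g_t\|\|h_t\|,\qquad r_t:=S_t/\epsilon_t.$$
When $\epsilon_t$ is small, the preceding paragraph gives $\|g_t\|^2\lesssim\Delta_t$. If also $\theta_t>0$, then the step exists, and
$$\Delta_t\le S_t,\qquad\|Ph_t\|^2\lesssim S_t,\qquad \frac{\|g_t\|^2}{\Lambda\theta_t^2+o(1)}\le S_t\le\frac{(1+o(1))\|g_t\|^2}{\langle Hd_t,d_t\rangle}. \tag{4.4}$$

**Lemma 4.5.** *If $\epsilon_t$ and $\Delta_t/\epsilon_t$ are small enough, then $\theta_t>0$ and $S_t\lesssim\Delta_t$.*

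*Proof.* If $\theta_t^2<\epsilon_t^{k-1}$, then (4.3) allows $M_+\lesssim\epsilon_t^{k-1}$. Lemma 4.2 then gives $\Delta_t\gtrsim\epsilon_t$, contrary to assumption. Thus $\theta_t^2\ge\epsilon_t^{k-1}$, and one may take $M_-\asymp M_+\asymp\theta_t^2$. $\square$

The next lemma is the core of the argument.

**Lemma 4.6.** *Suppose a gradient step leads from $\lambda_0$ to $\lambda_1$, and $e:=\epsilon_0$ and $r:=r_0$ are small enough. Then $\epsilon_1>0$, the next step exists, and*
$$\frac{\epsilon_1}{\epsilon_0}=1-\frac r2+\mathcal O(r^2),\qquad \frac{S_1}{S_0}\le1-\frac{kr}2+\mathcal O(r^{1+\nu}).$$

*Proof.* Convexity gives $\Delta_0\le S_0=re$, so $\epsilon_1\ge(1-r)e>0$. Exact line search gives $g_1\perp g_0$. The linearization of $F$ at $\lambda_0$ is therefore equal to $F(\lambda_0)-S_0$ on the whole second search line, and so $\Delta_0+\Delta_1\le re$.

Lemma 4.5 now applies to both steps, so $\lambda_2$ exists and $S_1\lesssim re$. By Lemma 4.2 and (4.4), for $i\in\{0,1\}$,
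$$\|h_i\|\lesssim re^{1-k/2},\qquad\|Ph_i\|^2\lesssim re,\qquad\|x_0\|^2+e^k\lesssim\|g_0\|^2\lesssim re. \tag{4.7}$$
In particular $e\le e^{k-1}\lesssim r$.

For a function $\Psi$, define the trapezoid error and the two-step Bregman divergence
$$K_\Psi(a,b):=\Psi(b)-\Psi(a)-\tfrac12\langle\nabla\Psi(a)+\nabla\Psi(b),b-a\rangle,$$
$$D_\Psi:=\Psi(\lambda_2)-\Psi(\lambda_0)-\langle\nabla\Psi(\lambda_0),\lambda_2-\lambda_0\rangle.$$
Orthogonality of consecutive gradients gives $K_F(\lambda_i,\lambda_{i+1})=S_i/2-\Delta_i$ and $D_F=S_0-\Delta_0-\Delta_1$. This yields the exact identity
$$S_1=S_0-2D_F+2K_F(\lambda_0,\lambda_1)+2K_F(\lambda_1,\lambda_2). \tag{4.8}$$

*The trapezoid errors.* The quantity $|K_\Psi(a,b)|$ is at most $\|b-a\|^2$ times the oscillation of $\nabla^2\Psi$ on $[a,b]$. Hence (D2) and (4.7) give
$$|K_E(\lambda_i,\lambda_{i+1})|\lesssim er^{2+\nu},\qquad |K_q(x_0,x_1)|\lesssim(re)^{3/2}\lesssim er^2.$$
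So $\Delta_0=S_0/2+\mathcal O(er^2)$, which is the first claim.

The second claim needs a cancellation between the two errors of $q$. Put $y:=x_2-x_0$. The function $K_q$ is antisymmetric, and
$$\nabla_bK_q(a,b)=\tfrac12\big(\nabla q(b)-\nabla q(a)-\nabla^2q(b)(b-a)\big)=\mathcal O(\|b-a\|^2).$$
Therefore
$$|K_q(x_0,x_1)+K_q(x_1,x_2)|=|K_q(x_1,x_2)-K_q(x_1,x_0)|\lesssim re\|y\|\lesssim r^{3/2}e^{1/2}\|y\|.$$

*The Bregman divergence.* Local strong convexity gives $D_{q\circ P}\ge c\|y\|^2$ for a constant $c>0$. With $u:=\lambda_2-\lambda_0$,
$$\langle\nabla E(\lambda_0),u\rangle=\langle g_0,u\rangle-\langle\nabla q(x_0),y\rangle=-re+\mathcal O(\sqrt{re}\,\|y\|).$$
Taylor's theorem and the last two lines of (D2) then give
$$\begin{aligned}2D_E&\ge\big(k/2-\mathcal O(r)\big)\frac{\langle\nabla E(\lambda_0),u\rangle^2}{e}-\mathcal O(er^{2+\nu})\\&\ge\frac k2r^2e-\mathcal O(r^{3/2}e^{1/2})\|y\|-\mathcal O(er^{2+\nu}).\end{aligned}$$

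Substituting these estimates into (4.8),
$$S_1\le S_0-\frac k2r^2e+\mathcal O(er^{2+\nu})+\mathcal O(r^{3/2}e^{1/2})\|y\|-2c\|y\|^2.$$
Whatever the value of $\|y\|$, the last two terms sum to at most $\mathcal O(r^3e)$. Dividing by $S_0=re$ completes the proof. $\square$

*Proof of Theorem 2.2.* Suppose $\epsilon_\tau$ and $r_\tau$ are small enough at some time $\tau$. By Lemma 4.6 and induction, all later steps exist, and
$$r_{t+1}\le r_t-\tfrac{k-1}4r_t^2\qquad(t\ge\tau).$$
Thus $1/r_t\ge1/r_\tau+(k-1)(t-\tau)/4$, and so $\sum_{t\ge\tau}r_t^{1+\nu}\lesssim r_\tau^\nu$.

Set $Z_t:=S_t/\epsilon_t^k$. The first-order terms of Lemma 4.6 cancel in this ratio, leaving $Z_{t+1}\le(1+Cr_t^{1+\nu})Z_t$ for a constant $C$. The product of these factors converges. Hence $Z_t$ has a limit $Z_\infty$, and
$$Z_\infty\le(1+\mathcal O(r_\tau^\nu))Z_\tau. \tag{4.9}$$

By (4.7), $q(x_t)\lesssim r_t\epsilon_t=o(\epsilon_t)$. Lemma 4.2 then gives $(1-\theta_t^2)\|g_t\|^2\ge(\mu^2-o(1))\epsilon_t^k$, and (4.4) yields
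$$Z_t\ge\frac{\mu^2-o(1)}{\Lambda\theta_t^2(1-\theta_t^2)+o(1)}\ge\frac{4\mu^2}\Lambda-o(1).$$
By Lemma 4.6 again,
$$\epsilon_{t+1}^{1-k}-\epsilon_t^{1-k}=\frac{k-1}2Z_t(1+\mathcal O(r_t)).$$
Summing over $t$ shows that $t\epsilon_t^{k-1}\to\kappa:=2/((k-1)Z_\infty)\in(0,\kappa_*]$.

If a run is not fast, then some $\tau$ has $\epsilon_\tau\le\eta$ and $\Delta_\tau<\eta\epsilon_\tau$. For small $\eta$, Lemma 4.5 gives $r_\tau\lesssim\eta$, so the run is slow. No run can be of both types.

For sharpness, choose points $w\in V^\perp$ with $e:=E(w)\downarrow0$ that realize the limit inferior in (D3). Let $v$ be a unit eigenvector of $H$ for $\Lambda$. With the inverse taken on $V$, put
$$x:=H^{-1}\big(\mu e^{k/2}v-P\nabla E(w)\big)=\mathcal O(e^{k/2}).$$
Let $\lambda_0$ be any point within distance $e^k$ of $w+x$. By (4.1),
$$\epsilon_0=(1+o(1))e,\qquad Pg_0=\mu e^{k/2}(v+o(1)),\qquad\|P_\perp g_0\|=(\mu+o(1))e^{k/2}.$$
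Thus $\|g_0\|^2=(2\mu^2+o(1))e^k$ and $\langle Hd_0,d_0\rangle=\Lambda/2+o(1)$. By (4.4), $Z_0\le4\mu^2/\Lambda+o(1)$, and so $r_0=Z_0\epsilon_0^{k-1}=o(1)$. For small $e$, the point $\lambda_0$ therefore generates a slow run, and (4.9) gives $\kappa\ge\kappa_*-o(1)$. $\square$

*Proof of Theorem 2.3.* Fix a fast run; all limits are as $t\to\infty$. Write
$$g_t^V:=Pg_t,\qquad g_t^\perp:=P_\perp g_t,\qquad T_t:=\|g_t^V\|/\|g_t^\perp\|,\qquad s_t:=\|h_t\|,\qquad E_t:=E(\lambda_t).$$
By (3.2), $\|g_t^\perp\|\asymp E_t$. Orthogonality of consecutive gradients reads
$$\langle g_t^V,g_{t+1}^V\rangle=-\langle g_t^\perp,g_{t+1}^\perp\rangle. \tag{4.10}$$

*Step 1: the directions are nearly eigenvectors of $H$.* The mean Hessian on step $t$ is $H_t=H+\mathcal O(\sqrt{\epsilon_t})$. With $c_t:=\|g_t\|/s_t$ and $\beta_t:=\|g_{t+1}\|/s_t$,
$$H_td_t=c_td_t-\beta_td_{t+1}.$$
Symmetry of the Hessians gives
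$$\beta_t=-\langle H_{t+1}d_{t+1},d_t\rangle+\mathcal O(\sqrt{\epsilon_t})\le\beta_{t+1}+\mathcal O(\sqrt{\epsilon_t}).$$
The errors are summable, so either $\beta_t\to0$ or $\liminf\beta_t>0$. In the second case $s_t\lesssim\|g_{t+1}\|\lesssim\sqrt{\epsilon_t}$, and the iterates converge to a minimizer. No minimizer exists, since $E>0$. Hence $\beta_t\to0$ and $Hd_t=c_td_t+o(1)$.

*Step 2: there are two kinds of step.* By (4.4),
$$\eta\epsilon_t\,\theta_t^2(1-\theta_t^2)\le\Delta_t\,\theta_t^2(1-\theta_t^2)\lesssim\|g_t^\perp\|^2\lesssim\epsilon_t^2.$$
Each late step is therefore either *long*, meaning $T_t\lesssim\sqrt{\epsilon_t}$, or *short*, meaning $T_t\gtrsim1/\sqrt{\epsilon_t}$.

On a long step, Lemma 4.2 gives $\|g_t\|\asymp E_t\asymp\epsilon_t$, and so $s_t\ge\Delta_t/\|g_t\|\gtrsim1$. On a short step, $c_t=\langle H_td_t,d_t\rangle\asymp1$, and so $s_t\asymp\|g_t\|=o(1)$.

*Step 3: only finitely many steps are short.* Let $t$ be a late short step. Since $0<\ell''\le\ell'\le\ell$, this step multiplies each easy loss and its derivative by $1+o(1)$. Hence $g_{t+1}^\perp=g_t^\perp+o(\|g_t^\perp\|)$. Also $\|g_{t+1}\|=\beta_ts_t=o(\|g_t\|)$. Together with (4.10), these give
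$$T_{t+1}=o(T_t),\qquad T_tT_{t+1}\ge1-o(1). \tag{4.11}$$

Suppose step $t+1$ is long. Then
$$\|Ph_{t+1}\|\gtrsim T_{t+1}\gtrsim1/T_t\asymp\epsilon_{t+1}/\|g_t^V\|,$$
so $\epsilon_{t+1}=o(\|Ph_{t+1}\|)$. The vector $g_{t+1}$ and the values of $\nabla E$ at both ends of the step are $\mathcal O(\epsilon_{t+1})$. It follows that
$$g_{t+2}^V=HPh_{t+1}+o(\|Ph_{t+1}\|),$$
and that step $t+2$ is short.

By Step 1, the unit vector $u$ along $g_{t+2}^V$ satisfies $H^{-1}u=u/c_{t+2}+o(1)$. Thus $Ph_{t+1}$, which is a multiple of $g_{t+1}^V$, is asymptotically parallel to $g_{t+2}^V$. Now (4.10) gives $T_{t+1}T_{t+2}\le1+o(1)$, and (4.11) yields $T_{t+2}\le(1+o(1))T_t$.

In either case, each late short step is followed within two iterations by another, at which $T$ has grown by a factor of at most $1+o(1)$. If there were infinitely many short steps, then $T_t\le\exp(o(t))$ along them. This contradicts $T_t\gtrsim1/\sqrt{\epsilon_t}$, whose right side grows at least geometrically.

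*Step 4: conclusion.* All late steps are long, so $\|x_t\|\lesssim\|g_t\|\asymp\epsilon_t$. Hence
$$\theta_t\lesssim s_t\theta_t=\|x_{t+1}-x_t\|\lesssim\|g_t\|,$$
which is the first assertion.

Under the additional hypothesis, $\langle g_t^\perp,g_{t+1}^\perp\rangle\gtrsim E_tE_{t+1}$. Then (4.10) forces $T_tT_{t+1}\gtrsim1$, which is impossible for two late long steps. So there are no fast runs.

If $g_t^V\neq0$, the line search has a minimizer because $q$ is coercive. The right side of (4.10) is strictly negative, so $g_{t+1}^V\ne0$ as well. Every $\lambda_0$ with $Pg_0\ne0$ therefore generates a run. The remaining points form a null set, because $F$ is strictly convex on each translate of $V$, which thus contains at most one of them.

Finally, if $\operatorname{rank}A=\dim V+1$, the vectors $P_\perp a_i$ for easy $i$ lie on one line. They all have negative inner product with $\bar w$, so they are positive multiples of one another. $\square$

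*Proof of Theorem 2.4(1).* The hypothesis says that $P\mathbf e_j\ne0$ for every coordinate vector $\mathbf e_j$. Every line search therefore has a minimizer, and every initial point generates a run. Write $q_t:=q(P\lambda_t)$ and $E_t:=E(\lambda_t)$.

For large $t$, (4.3) shows that the second derivative along the step is $\Theta(1)$. The step thus has length $\Theta(\|g_t\|)$, which gives
$$\epsilon_t-\epsilon_{t+1}\asymp\|g_t\|^2,\qquad |E_{t+1}-E_t|\lesssim\|g_t\|E_t.$$
Since $\|g_t\|^2\gtrsim q_t$, there are positive constants, with $c'<1$, such that
$$q_{t+1}\le q_t-c\|g_t\|^2+C\|g_t\|E_t\le(1-c')q_t+C'E_t^2.$$
Because $E_{t+1}/E_t\to1$, the ratio $q_t/E_t^2$ stays bounded. Hence $\|g_t\|\lesssim\sqrt{q_t}+E_t\lesssim\epsilon_t$, and Lemma 4.2 gives the reverse bound. So $\epsilon_t-\epsilon_{t+1}\asymp\epsilon_t^2$, and $1/\epsilon_{t+1}-1/\epsilon_t\asymp1$. $\square$

*Proof of Theorem 2.4(2).* Scaling $A$ does not change the sequence of objective values, so use the unscaled matrix of Example 3.5. In this proof, subscripts on $\lambda$ denote coordinates. Then
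$$F/N^3=2\cosh(\lambda_1-\lambda_2)+u+v+z,$$
whose infimum is $2$, where
$$u=3N^{-2}\exp(3\lambda_1-2\lambda_3+\lambda_4),\qquad v=2N^{-2}\exp(-3\lambda_1+\lambda_3-2\lambda_4),$$
$$z=N^{-3}\exp\big(-\lambda_1-\tfrac b2(\lambda_3+\lambda_4)\big).$$
Put $\chi:=2\sinh(\lambda_1-\lambda_2)$ and $\psi:=3u-3v-z$. The partial derivatives of $F/N^3$ are
$$\partial_1=\chi+\psi,\qquad\partial_2=-\chi,\qquad\partial_3=-2u+v-\tfrac b2z,\qquad\partial_4=u-2v-\tfrac b2z.$$
The near-tie between columns comes from the identity
$$\psi=\partial_4-\partial_3-z. \tag{4.12}$$

Set $\rho:=\sqrt{uv/2}$, which depends only on $\lambda_3+\lambda_4$, and set $\delta:=\max\{z/\rho,\ \rho^2/z\}$. Note that $\rho\le\delta^2$. Call an iterate a *checkpoint* if
$$\partial_3=0,\qquad-4\rho\le\chi\le0,\qquad\delta\le\delta_0,$$
where $\delta_0$ is a small constant depending only on $b$.

At the origin, the gradient is $N^{-2}((3,0,-4,-1)+\mathcal O(1/N))$. The first step therefore increases $\lambda_3$ by $\frac13\ln3+\mathcal O(1/N)$. Afterwards $\partial_3=\chi=0$ and $\delta=\mathcal O(1/N)$, so this iterate is a checkpoint when $N$ is large.

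Now start from any checkpoint, and let $\rho,z_0,\delta$ denote the values there. Write $X\approx Y$ for $X=(1+\mathcal O(\delta))Y$, with constants independent of $N$. At the checkpoint, $u\approx\rho$ and $v\approx2\rho$.

*The zigzag.* While only coordinates 1 and 2 are used, let $y$ be the total increase of $\lambda_1$. For $0\le y\le z_0/\rho$,
$$\psi\approx-3\rho,\qquad\partial_4\approx-3\rho,\qquad\partial_3=\mathcal O(\delta\rho).$$
By (4.12), $G(y):=|\psi|-|\partial_4|$ equals $\partial_3+z$. Thus $G(0)=z_0$ and $G'(y)\approx-12\rho$, so $G$ changes sign once, at $y_*\approx z_0/(12\rho)$.

If $G\ge0$ and $-4\rho\le\chi\le0$, then $|\partial_1|=|\chi|+|\psi|$ is maximal, and coordinate 1 is selected. The second derivative along this step is $\approx2$, so $y$ increases by an amount in $[\rho,4\rho]$. It stays in the range above, since $y_*+4\rho\le z_0/\rho$.

After this step, $\partial_1=0$ and $|\partial_2|=|\psi|$. If still $G\ge0$, coordinate 2 is selected. That step resets $\chi$ to $0$ and leaves $u,v,z$ unchanged, so the pattern repeats.

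The zigzag therefore lasts $\Theta(z_0/\rho^2)$ steps. It ends just after a step on coordinate 1, with $G<0$ and $\chi\approx3\rho$.

*Three further steps.* Put $\rho':=2^{-1/3}\rho$.

- Since $G<0$, coordinate 4 is selected, and it increases by $\frac13\ln4+\mathcal O(\delta)$. Afterwards $u\approx2\rho'$, $v\approx\rho'$, and
$$\partial_1\approx3\rho+3\rho',\qquad\partial_2\approx-3\rho,\qquad\partial_3\approx-3\rho',\qquad\partial_4=0.$$
- Coordinate 1 is selected, and it moves by $\mathcal O(\rho)$. Afterwards $\partial_1=0$, $\partial_4=\mathcal O(\rho^2)$, and $\chi=-\psi\approx-3\rho'$. Since $z\asymp z_0$ and $\rho^2\le\delta z_0$, (4.12) gives $|\partial_3|-|\partial_2|=z-\partial_4>0$.
- Coordinate 3 is selected, and it increases by $\frac13\ln4+\mathcal O(\delta)$.

At the resulting iterate, $\partial_3=0$ and
$$\rho_{\rm new}\approx4^{-1/3}\rho,\qquad z_{\rm new}\approx4^{-b/3}z_0,\qquad\chi\approx-3\cdot2^{1/3}\rho_{\rm new}.$$
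Consequently
$$\delta_{\rm new}\le(1+\mathcal O(\delta))\,4^{-\min\{b-1,\,2-b\}/3}\,\delta.$$
Since $3\cdot2^{1/3}<4$ and $1<b<2$, a small enough $\delta_0$ makes this iterate a checkpoint and makes $\delta$ decrease geometrically.

*The rate.* The factors $1+\mathcal O(\delta)$ have convergent products. With constants now allowed to depend on $N$, checkpoint $j$ therefore has $\rho\asymp4^{-j/3}$ and $z\asymp4^{-bj/3}$. Reaching the next checkpoint takes $\Theta(4^{(2-b)j/3})$ steps.

Throughout those steps, $u+v+z\asymp\rho$ and $2\cosh(\lambda_1-\lambda_2)-2=\mathcal O(\rho^2)$. Every time $t$ in this stretch thus satisfies $t\asymp4^{(2-b)j/3}$ and $\epsilon_t\asymp4^{-j/3}$. Hence $\epsilon_t\asymp t^{-1/(2-b)}=t^{-\omega}$. $\square$
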